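# Matching Every Small Point-Based Upper Bound for POMDPs in Time Subexponential in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search value iteration (HSVI) bounds the optimal value of a POMDP from above by the convex hull of a set of points. We present an algorithm, block moment relaxation (BMR), that competes with the best possible choice of those points. With values scaled to $[0,1]$, BMR returns a valid upper bound that exceeds by at most $\epsilon$ every bound obtainable from the MDP bound by $N$ local updates, made at any beliefs and in any order. For effective horizon $t$, fixed $\epsilon$, and $N$ and model size polynomial in $t$, it runs in time $2^{\tilde O(\sqrt t)}$. HSVI's tree bound is $2^{\tilde O(t)}$. If sufficiently accurate point sets of polynomial size exist for every reachable belief, BMR also yields an online planner with regret $\epsilon$ and decision time $2^{\tilde O(t^{3/5})}$. Assuming that learning with errors is subexponentially hard, matching the best point set requires time $2^{t^{\Omega(1)}}$.

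## 1 INTRODUCTION

A planner for partially observable Markov decision processes (POMDPs) can guarantee low regret by exhibiting an upper bound on the optimal value. HSVI [Smith and Simmons, 2004] builds such a bound from local updates at heuristically chosen beliefs and generalizes each update by convexity. The premise is that a few well-placed points often suffice. The running time guarantee, however, is the size of the whole search tree, however few points suffice.

This leaves a basic question. *If ideal heuristics could prove a bound with few points, can an actual algorithm prove it faster than by expanding the tree?* The ideal points may be dense and unreachable. Each may be justified only by other ideal points. Guessing them takes time exponential in their number and dimension.

We show that the answer is yes, for every finite discounted POMDP. Scale values to $[0,1]$ and let $t=\lceil\log_\gamma(\epsilon/4)\rceil$. BMR matches, to within $\epsilon$, the best bound that local updates can establish with $N$ points. Apart from a polynomial factor, its running time is

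$$\exp\Big(O\Big(\epsilon^{-1/4}\sqrt{t\,\log(|\mathcal A||\mathcal O|)\,\log|\mathcal S|\,\log(N/\epsilon)}\Big)\Big).\tag{1}$$

At fixed accuracy, the exponent is roughly the geometric mean of the logarithms of the tree size and the ideal point set size. BMR never finds the points. It solves one semidefinite program over the moments of $\alpha$ vectors, and the points appear only in the analysis.

BMR has limitations. Its programs are too large for practical use. It returns a number, and turning that number into a policy takes a further assumption. Our lower bound rules out quasi-polynomial time under a standard cryptographic assumption, but does not show that the exponent $1/2$ is optimal.

This paper describes BMR, proves its guarantees, and introduces *LatticeWalk*, a problem with small point sets whose bounds are hard to match.

## 2 POMDP BACKGROUND

A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, transition probabilities $T(s,a,s')$, observation probabilities $O(s',a,o)$, rewards $R(s,a)$, a discount $0<\gamma<1$, and an initial belief $b_0$. All data are rational and listed explicitly. Write $n=|\mathcal S|$, and assume $n,|\mathcal A|\ge2$. We scale rewards to $[0,1-\gamma]$, so the optimal value $V^*$ lies in $[0,1]$.

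Beliefs are row vectors and $\alpha$ vectors are columns. Let $R_a=R(\cdot,a)$ and $M_{ao}(s,s')=T(s,a,s')O(s',a,o)$. We extend value functions homogeneously to nonnegative vectors $z$. The Bellman update is then

$$HV(z)=\max_a\Big[zR_a+\gamma\sum_oV(zM_{ao})\Big].$$

A *history* $u$ is a sequence of $|u|$ action/observation pairs, and $M_u$ is the product of their matrices. Let $r_u(s)$ be the expected discounted reward from playing the actions of $u$ starting in $s$, counted only on the event that the observations are those of $u$. Then $r_\emptyset=0$ and

$$\sum_o r_{uao}=r_u+\gamma^{|u|}M_uR_a,\qquad \sum_oM_{uao}\mathbf 1=M_u\mathbf 1.\tag{2}$$

## 3 BLOCK MOMENT RELAXATION

BMR cuts the horizon into $B$ blocks of $k$ steps. It expands the search tree fully within a block. Between blocks, it passes only low-degree moments of the policy's $\alpha$ vector. The procedure is summarized in alg. 1.

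### 3.1 POINT SET CERTIFICATES

We first define the bounds to be matched. Let $\Upsilon=\{(b_j,v_j)\}$ be a finite set of belief/value points that includes every corner of the simplex. Its hull is

$$\bar V_\Upsilon(z)=\min\Big\{\sum_j\lambda_jv_j:\ \lambda\ge0,\ \sum_j\lambda_jb_j=z\Big\}.$$

Call $\Upsilon$ a *certificate* if $H\bar V_\Upsilon(b_j)\le v_j$ for every $j$.

Since $H\bar V_\Upsilon$ is convex, a certificate satisfies $H\bar V_\Upsilon\le\bar V_\Upsilon$ everywhere. This is the uniform improvability property of [Smith and Simmons, 2004]. By monotonicity of $H$,

$$V^*\le H^k\bar V_\Upsilon\le\bar V_\Upsilon\quad\text{for all }k.\tag{3}$$

Replacing each $v_j$ by $\min(v_j,1)$ preserves the certificate property and can only lower the hull. We therefore assume $0\le v_j\le1$.

Certificates capture every choice of search heuristic. HSVI starts from the corner values $V_{\rm MDP}$ of the fully observable problem, which form a certificate. A local update adds a point $(b,HV(b))$, where $V$ is the current upper bound. The hull of all points ever created lies below each such $V$, so those points form a certificate. Its size is at most $n$ plus the number of updates, and its hull is at most the reported bound. The same argument allows pruning, sawtooth interpolation, and updates at unreachable beliefs.

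### 3.2 MOMENT REPRESENTATION

Let $\alpha$ and $\beta$ be vectors of $n$ variables each. They stand for a policy's value vectors at the start and end of a block.

Fix an integer $m\ge1$. A *pseudo-measure* is a linear functional $\mu$ on polynomials in $(\alpha,\beta)$ of degree at most $2m+2$ such that:

1. $\mu[f^2]\ge0$ whenever $\deg f\le m+1$.
2. $\mu[\alpha_sf^2]\ge0$ for every state $s$, whenever $\deg f\le m$.
3. $|\mu[f]|\le1$ for every monomial $f$.

These are semidefinite constraints on at most $(2n+1)^{2m+2}$ numbers. Every measure of mass at most one on $[0,1]^{2n}$ satisfies them.

### 3.3 THE PROGRAM

Let $K\le2(|\mathcal A||\mathcal O|)^k$ be the number of histories of length at most $k$. The letter $w$ always denotes a history of length exactly $k$. Define

$$p_w=\tfrac1n\mathbf 1^{\top}M_w\mathbf 1 .$$

This is the probability of the observations in $w$, given its actions, from a uniformly random state. Its useful property is that

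$$bM_w\mathbf 1\le np_w\quad\text{for every belief }b,\tag{4}$$

with a factor $n$ that does not depend on $k$.

The program has a pseudo-measure $\mu_{i,u}$ for each block $0\le i<B$ and each history $u$ with $|u|\le k$. Write $\nu_i=\mu_{i,\emptyset}$, and set $\nu_B[f]=f(0)$. Fix an observation $o_1$. The constraints are

$$\mu_{i,uao}[f]=\mu_{i,uao_1}[f],\qquad \mu_{i,u}[f]=\sum_a\mu_{i,uao_1}[f]\qquad(|u|<k),\tag{5}$$

$$\nu_i[f\alpha_s]=\sum_w\mu_{i,w}\big[f\cdot(r_w+\gamma^kM_w\beta)_s\big],\tag{6}$$

$$\nu_{i+1}[f(\alpha)]=\sum_wp_w\,\mu_{i,w}[f(\beta)].\tag{7}$$

Here $f$ ranges over the monomials in $\alpha$ for which all terms are defined. Constraint (5) says that actions do not anticipate observations. Constraint (6) says that $\alpha$ is a $k$-step backup. Constraint (7) links consecutive blocks.

For numerical reasons, each equation may be violated by at most

$$\xi=100^{-(m+1)}/K.$$

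Let $W(b)$ be the maximum of $\nu_0[b\alpha]$ subject to these constraints.

> **Algorithm 1** $U=\mathrm{BMR}(b,\epsilon,N)$.
>
> 1. Set $\delta=\epsilon/4$, $t=\lceil\log_\gamma\delta\rceil$, $L_1=\log(|\mathcal A||\mathcal O|)$, and $L_2=\epsilon^{-1/2}\log n\,\log(N/\epsilon)$.
> 2. If $L_2\ge tL_1$, expand the whole tree and return the optimal $t$-step value plus $\delta$.
> 3. Otherwise set $k=\lceil\sqrt{tL_2/L_1}\rceil$, $B=\lceil t/k\rceil$, and
> $$m=\left\lceil\frac{\log_2\big(6(2nN)^B/\delta^2\big)}{2\sqrt\delta}\right\rceil.$$
> 4. Compute a number in $[W(b),W(b)+\delta]$, add $\delta$, and return the result.

### 3.4 ANYTIME USAGE

The output is a valid upper bound for every $N$. One can therefore run BMR with $N=n,n^2,n^4,\dots$ and keep the smallest output. This matches a certificate of unknown size at the cost of a constant factor in the exponent of (1). Subtracting a lower bound on the value of any policy gives a bound on its regret.

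## 4 THEORETICAL RESULTS

**Theorem 1.** *Given a POMDP as in Section 2, a rational belief $b$, an accuracy $0<\epsilon\le1/2$, and an integer $N\ge n$, BMR returns a number $U\ge V^*(b)$ such that*

$$U\le\bar V_\Upsilon(b)+\epsilon\quad\text{for every certificate }\Upsilon\text{ with at most }N\text{ points}.$$

*BMR is deterministic. Its running time is (1) times a polynomial in the input length.*

The theorem also gives a subexponential bound in unscaled units. Take rewards in $[0,1]$, a fixed absolute error, and $N$ and model size polynomial in $h=1/(1-\gamma)$. Then $\epsilon=\Theta(1/h)$, and the time is $2^{\tilde O(h^{3/4})}$.

The proof rests on the following facts.

- Every policy gives a feasible solution of the program.
- A certificate consists of $N$ inequalities $b_j\alpha\le v_j$. In any feasible solution, a convex polynomial penalty for violating them grows by a factor of about $nN$ per block, *whatever the block length*.
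- A penalty of degree $O(m)$ can be small where the inequalities hold and as large as $2^{\Omega(m\sqrt\delta)}$ at a violation of $\delta$. The degree thus needs to grow only with $B$.
- Expansion is exponential in $k$, and the moments are exponential in $B\approx t/k$. Balancing them gives the square root.

### 4.1 VALIDITY

**Lemma 1.** *The program has a solution that satisfies (5)–(7) exactly and has objective at least $V^*(b)-\gamma^{kB}$.*

*Proof.* Let $\pi_0$ be a deterministic policy tree of depth $kB$ that is optimal for that horizon at $b$. For a tree $\pi$, let $\alpha(\pi)\in[0,1]^n$ be its value vector. Say that $u$ *follows* $\pi$ if each action in $u$ is the one prescribed by $\pi$ after the preceding observations. In that case let $\pi|u$ be the remaining subtree.

The numbers $p_w$ sum to one over the histories $w$ that follow a given tree. Given $\pi_i$, draw such a $w$ with probability $p_w$ and put $\pi_{i+1}=\pi_i|w$. Define

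$$\mu_{i,u}[f]=E\Big[\mathbb 1\{u\text{ follows }\pi_i\}\ f\big(\alpha(\pi_i),\alpha(\pi_i|u)\big)\Big].$$

These are measures of mass at most one on the cube.

Whether $uao$ follows a tree does not depend on $o$, and exactly one action extends a history that follows it. This gives (5). Equation (6) holds because $\alpha(\pi)$ is the sum of $r_w+\gamma^kM_w\alpha(\pi|w)$ over the $w$ that follow $\pi$. Equation (7) holds by the choice of $\pi_{i+1}$ and because $\alpha(\pi_B)=0$. The objective is $b\,\alpha(\pi_0)\ge V^*(b)-\gamma^{kB}$. ∎

### 4.2 THE PENALTY POLYNOMIAL

Let $g(x)=T_m(1+2x)$, where $T_m$ is the Chebyshev polynomial of degree $m$. Define $\varphi$, of degree $2m+2$, by

$$\varphi''=g^2,\qquad\varphi(-1)=\varphi'(-1)=0.$$

Taylor's formula gives the polynomial identities

$$\varphi(y)-\varphi(x)-\varphi'(x)(y-x)=\int_0^1(1-\tau)\Big[(y-x)\,g\big(x+\tau(y-x)\big)\Big]^2d\tau,\tag{8}$$

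$$\varphi'(x)=(1+x)\int_0^1g\big(-1+\tau(1+x)\big)^2d\tau.\tag{9}$$

If $x$ and $y$ are affine functions of $(\alpha,\beta)$, the right side of (8) is an integral of squares of polynomials of degree at most $m+1$. Every pseudo-measure is therefore nonnegative on the left side. Taking $x=-1$ shows that it is also nonnegative on $\varphi(y)$.

We need three estimates.

*Small values.* Since $|g|\le1$ on $[-1,0]$, we have $0\le\varphi\le1/2$ there.

*Growth.* For $z\ge1$ we have $T_m(z)\ge\frac12(z+\sqrt{z^2-1})^m$. So for $x\ge\delta/4$,

$$g(x)\ge\tfrac12(1+2\sqrt x)^m\ge\tfrac12(1+\sqrt\delta)^m\ge\tfrac12\,2^{m\sqrt\delta}.$$

Integrating $g^2$ over $[\delta/4,\delta]$ and using the choice of $m$,

$$\varphi'(\delta)\ge\tfrac{3\delta}{16}\,4^{m\sqrt\delta}\ge(2nN)^B/\delta.\tag{10}$$

*Coefficients.* Let $\|f\|$ be the sum of the absolute values of the coefficients of $f$. The roots of $g$ are real and negative, and its leading coefficient is positive. Hence $g$, $\varphi'$ and $\varphi$ have nonnegative coefficients. On $[-1,2]$ we have $|g|\le T_m(5)\le10^m$, so $\varphi'(2)\le3\cdot100^m$ and $\varphi(2)\le\frac92\cdot100^m$. For affine $X$ with $\|X\|\le2$, it follows that

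$$\|\varphi(X)\|,\quad\|\varphi'(X)\|,\quad\|X\varphi'(X)\|\ \le\ 6\cdot100^m.$$

Applied to any of these polynomials, each of (5)–(7) thus holds up to an error of

$$e=6\cdot100^m\xi\le\frac1{16K}.$$

### 4.3 COMPARISON WITH A CERTIFICATE

Fix a certificate $\Upsilon$ with at most $N$ points and hull $\bar V$. Fix any feasible solution of the program, and define

$$X_j=b_j\alpha-v_j,\qquad Y_j=b_j\beta-v_j,\qquad\Phi_i=\max_j\nu_i[\varphi(X_j)].$$

Note that $\|X_j\|\le2$ and $\Phi_i\ge0$.

**Lemma 2.** *For $0\le i<B$, we have $\Phi_i\le nN(\Phi_{i+1}+1)$.*

*Proof.* Fix $i$ and $j$. Abbreviate $\mu_u=\mu_{i,u}$, $\nu=\nu_i$, $X=X_j$ and $\psi=\varphi'(X)$. For each $w$, choose optimal hull weights $\lambda_{wl}\ge0$, so that

$$b_jM_w=\sum_l\lambda_{wl}b_l,\qquad\bar V(b_jM_w)=\sum_l\lambda_{wl}v_l.$$

*Step 1: the Bellman inequality survives reweighting by $\psi$.* Put $x_u=\mu_u[\psi]$. The function $1+X=(1-v_j)+b_j\alpha$ is a nonnegative combination of $1$ and the $\alpha_s$. So (9) gives $x_u\ge0$. Define

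$$G_u=b_jr_u+\gamma^{|u|}\big(H^{k-|u|}\bar V\big)(b_jM_u).$$

Then $0\le G_u\le1$, and $G_\emptyset\le v_j$ by (3). By (2) and the definition of $H$, we have $\sum_oG_{uao}\le G_u$ for every $a$. Hence, by (5),

$$\sum_{a,o}x_{uao}G_{uao}\le G_u\sum_ax_{uao_1}+|\mathcal A|(|\mathcal O|-1)e\le x_uG_u+|\mathcal A||\mathcal O|e.$$

Summing over all $u$ with $|u|<k$ gives

$$\sum_wx_wG_w\le v_j\,\nu[\psi]+Ke.$$

Now apply (6) with $f=\psi$ and average over $s$ with weights $b_j(s)$. Since $b_jM_w\beta=\bar V(b_jM_w)+\sum_l\lambda_{wl}Y_l$, we get

$$\nu[\psi\,b_j\alpha]\le\sum_wx_wG_w+\gamma^kZ+e,\qquad\text{where }Z=\sum_{w,l}\lambda_{wl}\,\mu_w[\psi Y_l].$$

Together these inequalities give

$$\nu[\psi X]\le\gamma^kZ+(K+1)e.\tag{11}$$

*Step 2: the weights preserve the moments of $\alpha$.* Put $P_u=b_jM_u\mathbf 1\in[0,1]$. Then $P_\emptyset=1$, $\sum_oP_{uao}=P_u$, and $\sum_l\lambda_{wl}=P_w$. Repeat the summation of Step 1 with $P$ in place of $G$. The relation for $P$ is an equality, so no sign condition is needed. For $f=\varphi(X)$ and for $f=\psi X$, we obtain

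$$\Big|\sum_{w,l}\lambda_{wl}\,\mu_w[f]-\nu[f]\Big|\le Ke.\tag{12}$$

*Step 3: convexity.* Let $S=\sum_{w,l}\lambda_{wl}\,\mu_w[\varphi(Y_l)]$, which is nonnegative. Apply $\lambda_{wl}\mu_w$ to (8) with $(x,y)=(X,Y_l)$, sum over $w$ and $l$, and use (12):

$$\nu[\varphi(X)]-\nu[\psi X]+Z\le S+2Ke.$$

Apply $\nu$ to (8) with $(x,y)=(X,0)$:

$$\nu[\varphi(X)]-\nu[\psi X]\le\varphi(0)\,\nu[1]\le\tfrac12.$$

Combine these with weights $\gamma^k$ and $1-\gamma^k$, and add (11). The terms in $Z$ and $\nu[\psi X]$ cancel, leaving

$$\nu[\varphi(X)]\le S+\tfrac12+(3K+1)e\le S+\tfrac34.$$

*Step 4: change of weights.* By (4), $\lambda_{wl}\le P_w\le np_w$. Each $\mu_w[\varphi(Y_l)]$ is nonnegative, so (7) gives

$$S\le n\sum_l\sum_wp_w\,\mu_w[\varphi(Y_l)]\le nN(\Phi_{i+1}+e).$$

Since $e\le1/16$, we conclude that $\nu[\varphi(X)]\le nN(\Phi_{i+1}+1)$. This holds for every $j$. ∎

**Lemma 3.** $W(b)\le\bar V(b)+2\delta$.

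*Proof.* We have $\Phi_B=\max_j\varphi(-v_j)\le1/2$. Lemma 2 then gives $\Phi_0\le(2nN)^B$.

Apply $\nu_0$ to (8) with $(x,y)=(\delta,X_j)$. Using $\varphi(\delta)\ge0$, $0\le\nu_0[1]\le1$ and (10),

$$\nu_0[X_j]\le\delta+\Phi_0/\varphi'(\delta)\le2\delta.$$

Write $b=\sum_j\lambda_jb_j$ with optimal hull weights, which sum to one. Then

$$\nu_0[b\alpha]=\sum_j\lambda_j\big(v_j\nu_0[1]+\nu_0[X_j]\big)\le\bar V(b)+2\delta.\qquad∎$$

### 4.4 ACCURACY AND RUNNING TIME

*Proof of Theorem 1.* The exponent in (1) is $O(\sqrt{tL_1L_2})$.

If BMR stops at step 2, then $V^*(b)\le U\le V^*(b)+\delta$. Expanding the tree costs $\exp(O(tL_1))$ times a polynomial, and $tL_1\le\sqrt{tL_1L_2}$.

Otherwise, Lemmas 1 and 3 give $V^*(b)\le U\le\bar V_\Upsilon(b)+4\delta$. The program has $\exp(O(kL_1+m\log n))$ variables and constraints, with matrices of that size, and $m\log n=O(BL_2)$. Here $k\le t$, so $B\le2t/k$ and

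$$kL_1+BL_2\le L_1+3\sqrt{tL_1L_2}.$$

The term $L_1$ contributes only a polynomial factor.

It remains to solve the program in time polynomial in its size. The ellipsoid method does this, to additive accuracy $\delta$, for a convex body that has a polynomial-time separation oracle and inner and outer radii of polynomial bit length [Grötschel et al., 1988]. Our feasible set lies in a cube of side two, and rational semidefinite constraints can be separated exactly.

For the inner radius, take the exact solution from Lemma 1. Mix it, with weight $\xi/(10K)$, with the assignment in which every $\mu_{i,u}$ is half of Lebesgue measure on $[0,1]^{2n}$. The mixture violates (5)–(7) by at most $\xi/2$ and satisfies condition 3 strictly. The Lebesgue matrices in conditions 1 and 2 are positive definite and rational, with bit length polynomial in the program size. Their least eigenvalues are thus at least $2^{-\mathrm{poly}}$. So a ball of radius $2^{-\mathrm{poly}}$ around the mixture is feasible. ∎

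### 4.5 FROM BOUNDS TO POLICIES

A small certificate at $b_0$ alone does not make a good policy easy to find. Consider a satisfiability construction in the style of [Papadimitriou and Tsitsiklis, 1987]. A hidden random clause is drawn, and the agent assigns $h$ variables in order, with $\gamma=1-1/h$. It is then rewarded forever if the clause is satisfied.

For a satisfiable formula, the corners already certify the exact value. Yet a policy with small constant regret nearly satisfies the formula. By the quasi-linear PCP theorem [Dinur, 2007], finding one takes time $2^{h^{1-o(1)}}$ under the exponential time hypothesis. The same construction shows that approximating $V^*(b_0)$ takes that long when no certificate is promised.

Planning does become subexponential if certificates remain available as the agent moves. They may differ from one belief to the next.

**Theorem 2.** *Let $h=1/(1-\gamma)$, $0<\epsilon\le1/2$, and $\eta=\epsilon h^{-2/5}/2$. Suppose that every belief $b$ reachable from $b_0$ has a certificate $\Upsilon$ of at most $N$ points with $\bar V_\Upsilon(b)\le V^*(b)+\eta$. Given $N$, an online planner achieves regret at most $\epsilon$ at $b_0$. Its time per decision is*

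$$\exp\Big(O\big(\epsilon^{-1/4}h^{3/5}\log^2(|\mathcal A||\mathcal O|Nh/\epsilon)\big)\Big)$$

*times a polynomial in the bit length of the model and the current belief.*

*Proof.* Let $\ell=\lceil h^{3/5}\rceil$. Every $\ell$ steps, expand the tree to depth $\ell$ and evaluate each leaf by BMR with accuracy $\eta$. Then execute the best $\ell$-step policy for these leaf values.

By Theorem 1, each leaf value lies between $V^*$ and $V^*+2\eta$. Evaluated with $V^*$ at its leaves, the chosen policy therefore loses at most $2\eta\gamma^\ell$. Summing over replanning times, the regret is at most

$$\frac{2\eta\gamma^\ell}{1-\gamma^\ell}\le\frac{2\eta h}{\ell}\le\epsilon.$$

There are at most $(|\mathcal A||\mathcal O|)^\ell$ leaves. Each call has $t=O(h\log(1/\eta))$ and $\eta^{-1/4}=O(\epsilon^{-1/4}h^{1/10})$. Substituting into (1) gives the time bound. ∎

The assumption holds, for instance, if some $N$-point hull lies between $V^*$ and $V^*+\eta/h$ everywhere. Adding $\gamma\eta$ to its values gives a hull between $V^*+\gamma\eta$ and $V^*+\eta$. Its Bellman update is at most $V^*+\gamma\eta$, so the shifted points form a certificate.

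## 5 THE *LATTICEWALK* PROBLEM

One might hope to match a certificate in time polynomial in its size. *LatticeWalk* shows that this would break learning with errors (LWE) [Regev, 2009].

Let $q$ be polynomial in a dimension $\kappa$, and let $d=2\kappa\lceil\log_2q\rceil$. The LWE problem is to distinguish two distributions of $(C,c)\in\mathbb Z_q^{d\times\kappa}\times\mathbb Z_q^d$.

- In the *uniform* case, both $C$ and $c$ are uniform.
- In the *planted* case, $C$ is uniform and $c=Cs+\mathbf e$ for a uniform $s$. The noise $\mathbf e$ has independent entries, all of absolute value at most $q/(8d)$ except with negligible probability.

We use the standard subexponential assumption: for some such modulus and noise distribution and some $c_0>0$, no randomized algorithm running in time $2^{\kappa^{c_0}}$ distinguishes the cases with advantage $1/4$.

**Theorem 3.** *Under this assumption, there is $c_1>0$ such that no randomized algorithm achieves the guarantee of Theorem 1 with $\epsilon=1/2$ in time $2^{t^{c_1}}$. This holds with two observations, with model size and $N$ polynomial in $t$, and even against certificates built by local updates from $V_{\rm MDP}$.*

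*Proof.* **The lattice.** Represent residues in $[0,q)$, and put

$$\Lambda=C\mathbb Z^\kappa+q\mathbb Z^d,\qquad\Delta=\frac{q^2}{64d},\qquad f_0(x)=\|x-c\|_2^2-2\Delta.$$

The actions are the zero vector, the columns of $C$, $q$ times each unit vector, and their negatives. In the planted case, except with negligible probability, some sum $x$ of $\ell=4d\kappa q$ actions equals $c-\mathbf e$ and has $f_0(x)\le-\Delta$.

Since $2^d>q^\kappa$, the pigeonhole principle gives a nonzero $y\in\{-1,0,1\}^d$, depending only on $C$, with $y^\top C\equiv0\pmod q$. Call $c$ *far* if $y\cdot c$ is at distance at least $q/4$ from $q\mathbb Z$. A uniform $c$ is far with probability at least $1/3$.

Lagrange's identity states that

$$\|y\|_2^2\|z\|_2^2=(y\cdot z)^2+\sum_{i<i'}(y_iz_{i'}-y_{i'}z_i)^2.$$

It expresses $f_0$ as the average of $I=1+\binom d2$ polynomials

$$f_j(x)=\frac{I}{\|y\|_2^2}\big(y^{(j)}\cdot(x-c)\big)^2-2\Delta,$$

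where $y^{(1)}=y$ and every $y^{(j)}$ lies in $\{-1,0,1\}^d$. If $c$ is far, then

$$\frac1I\sum_{j=1}^I\min_{x\in\Lambda}f_j(x)\ge\frac{q^2}{16d}-2\Delta=2\Delta.\tag{13}$$

**Polynomials as beliefs.** Let $n_0-1$ be the number of monomials of degree at most two in $x$, and let $\sigma=6n_0q\ell$. Encode a quadratic $f$ as a row vector $\iota(f)\in\mathbb R^{n_0}$ by multiplying each degree-$i$ coefficient by $\sigma^i$ and appending a coordinate that makes the sum zero. Let $\mathbf u$ be the uniform distribution.

For an action $a$, define the matrix $E_a$ by

$$\mathbf uE_a=0,\qquad\iota(f)E_a=\iota\big(f(\cdot+a)-f\big).$$

If $f$ is a degree-$i$ monomial divided by $\sigma^i$, every entry of $\iota(f)E_a$ has absolute value at most $3q/\sigma$. A unit vector minus $\mathbf u$ has $\ell_1$ norm at most two. So the entries of $E_a$ have absolute value at most $6q/\sigma=1/(n_0\ell)$. Its rows sum to zero.

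With $\rho=1-1/\ell$, the matrix

$$P_a=\rho(\mathrm{Id}+E_a)+(1-\rho)\mathbf 1\mathbf u$$

is therefore stochastic. It maps $\mathbf u+\iota(f)$ to $\mathbf u+\rho\,\iota(f(\cdot+a))$.

The entries of every $\iota(f_j)$ are polynomially bounded. Choose an inverse polynomial $\theta$, depending only on $\kappa$, such that all the vectors $\mathbf u+\theta\iota(f_j)$ are nonnegative.

**The POMDP.** A round starts with a hidden state drawn from $\mathbf u+\theta\iota(f_0)$. The agent takes $\ell$ actions, with transitions $P_a$, and learns nothing. A coin is then tossed. Its success probability is $1/(2n_0)$ in the state of the constant monomial, and $1/2+1/(2n_0)$ in every other state. If the actions sum to $x$, the coin succeeds with probability

$$\tfrac12-\tfrac12\theta\rho^\ell f_0(x).$$

Let $\zeta=\theta\rho^\ell\Delta/2$, which is at least inverse polynomial. There are $J=\lceil2/\zeta^2\rceil$ rounds. The state also records the round, the step and the number of successes. The observation is the parity of that number, so the agent knows all three counters.

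If more than half the coins succeed, the process enters an absorbing state with reward $1-\gamma$. Otherwise it enters an absorbing state with reward zero. There are no other rewards. Set $\gamma=1-1/(10J(\ell+1))$.

The model is built in polynomial time without knowing $y$, and $\kappa\le t\le\kappa^{O(1)}$. In the planted case, the agent can make each coin succeed with probability at least $1/2+\zeta$. Hoeffding's inequality gives $V^*(b_0)\ge0.9(1-\exp(-4))>0.8$.

**The certificate.** Suppose that $c$ is far. For each setting of the counters, with step number $i$, take the beliefs

$$\mathbf u+\theta\rho^i\,\iota\big(f_j(\cdot+x)\big),\qquad1\le j\le I,\quad x\text{ a sum of }i\text{ actions}.$$

Such a belief depends on $x$ only through the integer $y^{(j)}\cdot x$, whose absolute value is at most $dq\ell$. So there are polynomially many of them.

Within a round, actions map these beliefs to one another. The starting belief of each round is the average of its $I$ points with $i=0$. Perform one local update at each point, in reverse time order. By induction, each stored value is at most the corresponding optimal value in an auxiliary MDP. In that MDP, each round begins by drawing and revealing a uniform $j$, and $f_j$ replaces $f_0$.

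By (13), each coin in the auxiliary MDP succeeds with probability at most $1/2-2\zeta$, conditional on earlier rounds and under any policy. The number of successes is stochastically dominated by a binomial variable. Hoeffding's inequality gives $\bar V_\Upsilon(b_0)<0.1$.

An algorithm with the guarantee of Theorem 1 thus returns $U<0.6$ when $c$ is far, and $U>0.8$ in the planted case except with negligible probability. After reducing its error probability by repetition, it distinguishes the cases with advantage $1/3-o(1)$. Since $t\le\kappa^{O(1)}$, a sufficiently small $c_1$ contradicts the assumption. ∎

## 6 RELATED WORK

The closest prior work is [Hsu et al., 2007], which also asks what makes point-based planning succeed. It shows that planning is polynomial in the covering number of the reachable beliefs. If only the beliefs reached by an optimal policy have a small cover, planning is NP-hard, though it becomes easy when a suitable cover is supplied. Theorem 1 makes no covering assumption and is not given the points.

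Interpolated upper bounds go back to [Lovejoy, 1991] and [Hauskrecht, 2000]. Our certificates are the uniformly improvable point sets of [Smith and Simmons, 2004]. Some later solvers start from tighter initial bounds [Krale et al., 2025]. Their point sets are covered only when they satisfy our definition.

Other guarantees restrict the sensor model, such as quasi-polynomial planning in observable POMDPs [Golowich et al., 2022]. For Lipschitz MDPs, [Belomestny, 2026] alternates blocks of lookahead with grid rounding and obtains a cost exponential in the smaller of dimension and horizon. BMR also uses blocks, but its exponent depends on dimension only logarithmically.

The ingredients of our program have several sources.

- Moment relaxations are due to [Lasserre, 2001] and [Parrilo, 2003].
- Sum-of-squares Lyapunov functions for switched systems appear in [Parrilo and Jadbabaie, 2008], and their dual pseudo-measures in [Legat et al., 2017].
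- Constraint (5) is the sequence form [Koller et al., 1994].
- Treating the continuation value as a state variable follows [Abreu et al., 1990].

Convex relaxations of POMDPs include the linear programs of [Cohen and Parmentier, 2022] and a convergent moment hierarchy for models with polynomial data [arXiv:2612.24089]. We know of no earlier relaxation proved to match arbitrary point set certificates in time subexponential in the horizon.

Theorem 1 is an analogue of the trade-offs in proof complexity, by which a short proof implies one of roughly square-root degree or width [Clegg et al., 1996, Ben-Sasson and Wigderson, 2001]. Those arguments restrict Boolean variables, while ours uses convexity and the change of weights (4).

The short dual vector in Section 5 is the usual decryption device of lattice cryptography. LWE has previously been used to show hardness of proof search [Arteche et al., 2024] and of integer programming under a promise [Del Pia, 2026].

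## 7 CONCLUSION

The existence of a small point set certificate is enough to make its bound computable in time subexponential in the horizon. At fixed accuracy and polynomial size, the cost of matching ideal heuristics is at most $2^{\tilde O(\sqrt t)}$. Under subexponential LWE it is at least $2^{t^{\Omega(1)}}$. When accurate small certificates exist at all reachable beliefs, online planning is subexponential as well.

Several questions remain. The true exponent for matching certificates is unknown, as is whether planning needs a larger one. It would also be useful to learn whether small values of $k$ and $m$ already improve on the upper bounds that point-based solvers reach on benchmarks.

## References

- D. Abreu, D. Pearce, E. Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*.
- N. Arteche, G. Carenini, M. Gray (2024). Quantum automating TC⁰-Frege is LWE-hard. arXiv:2402.10351.
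- D. Belomestny (2026). The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.
- E. Ben-Sasson, A. Wigderson (2001). Short proofs are narrow: resolution made simple. *JACM*.
- M. Clegg, J. Edmonds, R. Impagliazzo (1996). Using the Groebner basis algorithm to find proofs of unsatisfiability. *STOC*.
- V. Cohen, A. Parmentier (2022). Future memories are not needed for large classes of POMDPs. arXiv:2205.02580.
- A. Del Pia (2026). 0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems. arXiv:2610.10911.
- I. Dinur (2007). The PCP theorem by gap amplification. *JACM*.
- N. Golowich, A. Moitra, D. Rohatgi (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
- M. Grötschel, L. Lovász, A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- M. Hauskrecht (2000). Value-function approximations for partially observable Markov decision processes. *JAIR*.
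- D. Hsu, W. S. Lee, N. Rong (2007). What makes some POMDP problems easy to approximate? *NIPS*.
- D. Koller, N. Megiddo, B. von Stengel (1994). Fast algorithms for finding randomized strategies in game trees. *STOC*.
- M. Krale et al. (2025). Tighter value-function approximations for POMDPs. arXiv:2502.06523.
- J. B. Lasserre (2001). Global optimization with polynomials and the problem of moments. *SIAM J. Optimization*.
- B. Legat, P. Parrilo, R. Jungers (2017). Certifying unstability of switched systems using sum of squares programming. arXiv:1710.01814.
- W. Lovejoy (1991). Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*.
- C. Papadimitriou, J. Tsitsiklis (1987). The complexity of Markov decision processes. *Mathematics of Operations Research*.
- P. Parrilo (2003). Semidefinite programming relaxations for semialgebraic problems. *Mathematical Programming*.
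- P. Parrilo, A. Jadbabaie (2008). Approximation of the joint spectral radius using sum of squares. *Linear Algebra and its Applications*.
- O. Regev (2009). On lattices, learning with errors, random linear codes, and cryptography. *JACM*.
- T. Smith, R. Simmons (2004). Heuristic search value iteration for POMDPs. *UAI*.
- Weighted Moment-SoS approach to POMDPs with polynomial data: duality and convergence (2026). arXiv:2612.24089.
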